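# Agent-wise Guarantees and a Complexity Dichotomy for Welfare under Quantile Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a quantile valuation, agent $i$ values a bundle by the $\tau_i$-quantile of its item values. For $n$ agents and $m$ goods, Aziz, Narang and Suzuki gave a $\min(\lceil m/n\rceil+1,n)$-approximation for utilitarian welfare over balanced allocations. For every fixed $\varepsilon\in(0,1/4]$, we give a deterministic polynomial-time algorithm that finds a balanced allocation of welfare at least
$$\sum_i \frac{v_i(A_i^*)}{(1/4+\varepsilon)(r_i+21/\varepsilon)},$$
where $A^*$ is an optimal balanced allocation and $r_i\le(1-\tau_i)\lceil m/n\rceil+1$. Each agent's contribution is thus discounted according to her own quantile. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $1/4$ is asymptotically optimal for every fixed common quantile below $1$. We also obtain ratio $n/\log_2m+2$ for $m\ge2$.

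For unconstrained allocations with a fixed common quantile $\tau$, we classify egalitarian welfare completely. It can be maximized in polynomial time if $\tau=1$ or $\tau=t/(t+2)$ for an integer $t\ge0$. For every other $\tau$ it is NP-hard to approximate within any factor. Finally, we maximize unconstrained utilitarian welfare under identical valuations in polynomial time, which answers an open question.

## 1 Introduction

A reviewer who receives twenty papers need not judge her assignment by adding up twenty scores. She may judge it by the paper furthest from her expertise, by a typical paper, or by the few she is eager to read. A program chair has to serve all these reviewers at once, usually with equal workloads.

**Quantile Valuations.** Aziz, Narang and Suzuki [1] model such attitudes by giving each agent a quantile $\tau_i\in[0,1]$, which selects the item that represents her bundle. These valuations are generally non-monotone. The authors study utilitarian social welfare (USW) and egalitarian social welfare (ESW), over balanced and over unconstrained allocations.

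**What Was Left Open.** Their guarantee of $\min(\lceil m/n\rceil+1,n)$ for balanced USW is governed by the most pessimistic agent possible. Their classification of unconstrained ESW leaves out more than half of the interval $[0,1]$. They also leave open the complexity of unconstrained USW under identical valuations. We address all three points.

### 1.1 Our Results

The *demand* $r_i$ of agent $i$ is the rank, counted from the top, of the item that represents a bundle of size $\lceil m/n\rceil$. It satisfies $r_i\le(1-\tau_i)\lceil m/n\rceil+1$. Let
$$T=\Big\{\tfrac{t}{t+2}: t=0,1,2,\dots\Big\}\cup\{1\}=\Big\{0,\tfrac13,\tfrac12,\tfrac35,\tfrac23,\tfrac57,\dots\Big\}\cup\{1\}.$$

| Problem | Earlier work | This paper |
|---|---|---|
| Balanced USW, in terms of bundle size | $\lceil m/n\rceil+1$ [1]; randomized $(\frac14+\varepsilon)\max_i r_i+O_\varepsilon(1)$, derivable from [2] | deterministic, $(\frac14+\varepsilon)r_i+O(1/\varepsilon)$ on the contribution of each agent $i$ (Th. 2) |
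| Balanced USW, in terms of $n$ | $n$ [1] | $n/\log_2m+2$ for $m\ge2$ (Th. 3) |
| Unconstrained ESW | partial classification [1] | in P if all $\tau_i\in T$ (Th. 4); NP-hard for each fixed $\tau\notin T$ (Th. 5) |
| Unconstrained USW, identical valuations | open [1] | in P (Th. 6) |

*Table 1. Here $\varepsilon$ is a fixed constant. Theorems 2–4 allow heterogeneous quantiles.*

**Utilitarian Welfare.** Our main result is Theorem 2. Its approximation ratio is the harmonic mean of the numbers $(1/4+\varepsilon)(r_i+21/\varepsilon)$, weighted by the agents' values in an optimal balanced allocation. The additive term makes this an improvement for large bundles, and the exponent of the running time depends on $\varepsilon$. For a fixed common quantile $\tau<1$ and growing bundle size, Theorems 1 and 2 determine the best polynomial-time ratio as $(1/4+o(1))(1-\tau)m/n$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

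**Egalitarian Welfare.** Unless $\mathrm P=\mathrm{NP}$, the tractable quantiles for unconstrained ESW are exactly those in $T$. The algorithm also handles arbitrary mixtures of quantiles from $T$. The hardness result further shows that the $n/(n-1)$-approximation of [1] for unconstrained USW is optimal at each $\tau\notin T$, unless $\mathrm P=\mathrm{NP}$.

**Identical Valuations.** A dynamic program maximizes unconstrained USW for every quantile and all non-negative item values.

**Two Corrections.** Theorem 7 of [1] lists $\tau=3/5$ as hard, whereas our Theorem 4 solves this case. The reduction in [1] assumes that three items of value $1$ offset at most three items of value $0$, but they offset four when $\tau>4/7$. Theorem 5 confirms hardness at all the other quantiles listed there.

Also, for a fixed $\tau>0$, the lower bound $m/((12+\varepsilon)n)$ in Theorem 1 of [1] should carry a factor $1-\tau$, because the padding in that reduction enlarges the bundles.

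### 1.2 Related Work

**Set Packing and Matroid Parity.** The lower bound in [1] rests on the $k/12$ hardness of $k$-dimensional matching [4]. Hajiaghayi and Mittal [2] and Hu et al. [3] have since shown that the threshold for weighted $k$-set packing is $(1/4+o(1))k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm of [3] is deterministic and allows $k$ to grow. It needs an explicit list of sets, while a quantile agent can have exponentially many useful bundles.

Improving on [5], the paper [2] also gives a randomized $(1/4+\varepsilon)k$-approximation for weighted matroid $k$-parity with large $k$, whose exponent is independent of $k$. Balanced USW can be written as $(\max_i r_i+2)$-parity in a transversal matroid, which gives the entry in Table 1. So for a common quantile, the coefficient $1/4$ is already attainable with randomization.

Theorem 2 goes further in two ways: it is deterministic, and it replaces the largest demand by each agent's own demand. Running the algorithm of [2] on each demand class separately guarantees only the largest of the classes' terms. Greedy selection by value per unit of demand guarantees their sum, but with coefficient $1$. Bounds that discount each set by its own size go back to Füredi, Kahn and Seymour [6].

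**Origins of the Techniques.** The quadratic potential, the descent through small independent sets, and the round-or-cut loop in Section 3.2 come from [2]. We add three things:

- a greedy shortlist of polynomially many bundles;
- a square-root weighting, with a corresponding descent score, that handles unequal demands;
- a splitting argument that bounds the search independently of all demands.

Theorem 3 uses the partitioning method of Halldórsson [7]. Our ESW dichotomy parallels the general factor problem, where degree gaps of length one are tractable and longer gaps are hard [8, 9].

**Quantiles Elsewhere.** Quantiles have also been used to evaluate lotteries [10] and to define fair shares [11]. Those models differ from the one studied here.

## 2 Model

There is a set $N$ of $n\ge1$ agents and a set $M$ of $m\ge1$ items. Agent $i$ has item values $v_i(g)\ge0$ and a quantile $\tau_i\in[0,1]$. Our algorithms take rational input, and our hardness results hold for fixed real quantiles. For a vector $z$ and a set $S$, we write $z(S)=\sum_{e\in S}z_e$.

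**Definition 1 (Quantile Valuations [1]).** For a non-empty bundle $B$, the value $v_i(B)$ is the $\max(1,\lceil\tau_i|B|\rceil)$-th smallest item value in $B$. We set $v_i(\emptyset)=0$.

For $b\ge1$, let
$$r_i(b)=\min\{b,\lfloor(1-\tau_i)b\rfloor+1\}.$$
This function is non-decreasing, and the demand of agent $i$ is $r_i=r_i(\lceil m/n\rceil)$. Counting from the top gives the following.

**Observation 1.** A non-empty bundle $B$ has $v_i(B)\ge\theta$ if and only if it contains at least $r_i(|B|)$ items of value at least $\theta$ to $i$.

**Allocations.** An allocation $A=(A_1,\dots,A_n)$ partitions $M$. It is *balanced* if every bundle has size $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. We put $\mathrm{USW}(A)=\sum_i v_i(A_i)$ and $\mathrm{ESW}(A)=\min_i v_i(A_i)$. In the balanced setting, ratios are measured against the best balanced allocation. Valuations are *binary* if all item values are $0$ or $1$. They are *identical* if all agents share their item values and their quantile.

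## 3 Balanced Allocations

Balanced ESW is treated in [1], so this section concerns USW. We first restate the problem in terms of independent sets.

Create $n$ *slots* with sizes $b_1,\dots,b_n$, of which $m \bmod n$ equal $\lceil m/n\rceil$ and the others equal $\lfloor m/n\rfloor$. An *offer* is a triple $e=(i,j,C)$, where $i$ is an agent, $j$ is a slot with $b_j\ge1$, and $C$ is a set of $r_i(b_j)$ items. Its weight is $w_e=\min_{g\in C}v_i(g)$. Two distinct offers *conflict* if they share an agent, a slot or an item. A set of offers is *independent* if no two of its members conflict.

**Observation 2.** An independent set $I$ of offers can be turned in polynomial time into a balanced allocation with USW at least $w(I)$. Conversely, every balanced allocation $B$ gives an independent set with one offer of weight $v_i(B_i)$ for each agent $i$ with $B_i\ne\emptyset$.

*Proof.* Extend the agent–slot pairs of $I$ to a bijection, and fill each bundle to its slot size with the unused items. Observation 1 gives the welfare bound. For the converse, assign slots according to the bundle sizes and take the $r_i(|B_i|)$ best items of each non-empty $B_i$. ∎

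### 3.1 Hardness of Approximation

We use the following result [2, Theorem 1.5]; see also [3]. For every $\eta>0$ and every sufficiently large fixed $k$, unweighted $k$-dimensional matching has no polynomial-time $k/(4+\eta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Inserting it into the reduction of [1] gives the benchmark for our algorithm.

**Theorem 1.** Fix $\tau\in[0,1)$, $\eta>0$ and a sufficiently large integer $b$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, balanced USW has no polynomial-time $\frac{(1-\tau)b}{4+\eta}$-approximation on instances with binary valuations, common quantile $\tau$ and $m=bn$.

*Proof.* Let $k$ be the common demand at bundle size $b$, so that $(1-\tau)b\le k\le b$. Take a $k$-dimensional matching instance with $n$ edges and no isolated vertices. Create an item for each vertex, and add worthless items until there are $bn$ items. For each edge, create an agent who values its $k$ vertices at $1$ and all other items at $0$.

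In a balanced allocation, an agent has value $1$ exactly when she holds her whole edge. The agents of value $1$ therefore form a matching. By Observation 2, every matching yields a balanced allocation with welfare at least its size. The reduction thus preserves approximation ratios. ∎

### 3.2 An Agent-wise Algorithm

**Theorem 2.** Fix $\varepsilon\in(0,1/4]$. Given an instance with heterogeneous quantiles, one can deterministically compute in polynomial time a balanced allocation $A$ such that, for every balanced allocation $B$,
$$\mathrm{USW}(A)\ \ge\ \sum_{i\in N}\frac{v_i(B_i)}{(1/4+\varepsilon)(r_i+21/\varepsilon)}.$$

Throughout this subsection, $\ell=\lceil20/\varepsilon\rceil\ge80$ and $\kappa_i=r_i+\ell+3$. For an offer $e$ of agent $i$, we write $\kappa_e=\kappa_i$.

**Algorithm Overview.** A greedy pass produces one solution and a shortlist of polynomially many offers. A small fraction of the greedy weight pays for all optimal offers outside the shortlist. We then solve an independent set problem on the shortlist and keep the better of the two solutions.

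#### Shortlisting Offers

> **Algorithm 1: Greedy shortlist**
>
> 1. Set $G=\emptyset$. Process the triples $(i,j,\theta)$ with $b_j\ge1$ and $\theta\in\{v_i(g):g\in M\}$ in non-increasing order of $\theta/\kappa_i$. For each triple:
>    - Record the set $F(i,j,\theta)$ of items $g$ that are unused by $G$ and have $v_i(g)\ge\theta$.
>    - If $i$ and $j$ are unused by $G$ and $|F(i,j,\theta)|\ge r_i(b_j)$, add to $G$ an offer $(i,j,C)$ with $C\subseteq F(i,j,\theta)$.
> 2. Let $\mathcal F$ consist of all offers $(i,j,C)$ with $|C\,\triangle\,F(i,j,\theta)|\le2\ell$ for some $\theta$.
> 3. Return $G$ and $\mathcal F$.

The set $G$ is independent. The shortlist has at most $n^2m(m+1)^{2\ell}$ members and can be listed in polynomial time.

**Lemma 1.** Every independent set $O$ of offers satisfies $\sum_{e\in O\setminus\mathcal F}w_e/\kappa_e\le 2w(G)/\ell$.

*Proof.* Take $e=(i,j,C)\in O\setminus\mathcal F$, and put $\theta=w_e$ and $F=F(i,j,\theta)$. Consider the moment just after $(i,j,\theta)$ is processed. Every offer $f$ then in $G$ has $w_f/\kappa_f\ge w_e/\kappa_e$.

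If one of these offers uses $i$ or $j$, charge $w_e/\kappa_e$ to it.

Otherwise the triple was rejected because $|F|<|C|$, so $|C\setminus F|>|F\setminus C|$. Since $e\notin\mathcal F$, these two numbers add up to more than $2\ell$. Hence $|C\setminus F|>\ell$. Each item of $C\setminus F$ has value at least $\theta$ to $i$, so it is already used by $G$. Choose $\ell$ of these items, and for each one charge $w_e/(\ell\kappa_e)$ to the offer of $G$ that uses it.

As $O$ is independent, an offer $f\in G$ of agent $i'$ receives at most two charges of the first kind and at most $r_{i'}$ of the second. Its total charge is at most
$$\Big(2+\frac{r_{i'}}{\ell}\Big)\frac{w_f}{r_{i'}+\ell+3}\le\frac{2w_f}{\ell}.\qquad∎$$

#### Independent Sets with Unequal Demands

An offer of agent $i$ conflicts with at most $r_i+2$ members of any independent set. We need no other property of the shortlist, so we state the next step for graphs. Write $\partial e$ for the set of neighbors of a vertex $e$, excluding $e$ itself.

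**Proposition 1.** Suppose we are given a graph with rational vertex weights $w_e\ge0$, and positive integers $k_e$ such that $|O\cap\partial e|\le k_e$ for every vertex $e$ and independent set $O$. Put $\kappa_e=k_e+\ell+1$. In deterministic time polynomial in the input length and $\max_e k_e$, one can find an independent set $I$ with
$$w(I)\ge4\Big(1-\frac{36}{\ell}\Big)Z,\qquad\text{where}\quad Z=\max_{O\text{ independent}}\ \sum_{e\in O}\frac{w_e}{\kappa_e}.$$

**Preprocessing.** We may assume $Z>0$. Let $\nu$ be the number of vertices and $\kappa=\max_e\kappa_e$. Scale the weights so that $\max_e w_e/\kappa_e=\nu\kappa\ell^3$, which gives $Z\ge\nu\kappa\ell^3$. Delete the vertices with $w_e/\kappa_e<\kappa\ell^2$. Their terms add up to at most $Z/\ell$.

Let $V$ be the remaining vertex set. Each $e\in V$ has $\sqrt{w_e}/\kappa_e\ge\ell$. Define
$$a_e=\kappa_e\lfloor\sqrt{w_e}/\kappa_e\rfloor,\qquad u_e=a_e^2/\kappa_e,\qquad \omega(S)=\sum_{e\in S}a_e^2.$$
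Then $a_e\ge(1-1/\ell)\sqrt{w_e}$, and so
$$a_e\ge\ell^2,\qquad a_e^2\le w_e\le\nu\kappa^2\ell^3,\qquad \max_{O\subseteq V\text{ independent}}u(O)\ge(1-1/\ell)^3Z.\tag{1}$$
From now on we work in the graph induced by $V$.

**Trial Vectors.** Let $\delta=1/(2\ell\nu)$. A *trial vector* is a vector $x\in[0,1]^V$ whose entries are multiples of $\delta^2$. A *separator* for $x$ is a vector $c\in[0,1]^V$ such that
$$c\cdot x\ge c(O)+1\quad\text{for every independent set }O.$$
Given $x$, we will either round it to a heavy independent set or find a separator.

The rounding procedure keeps integers $t_e\ge0$, which determine
$$y_e=t_ex_e,\qquad \sigma_e=a_e-y(\partial e)-\ell t_e,\qquad \Phi=\sum_{e\in V}y_e\big(2a_e-y(\partial e)-\ell t_e\big).$$
A vertex is *live* if $y_e>0$. The state is *stable* if $|\sigma_e|<\ell$ for every live $e$. In a stable state, a live vertex has $t_e\ge1$ and $y(\partial e)+\ell t_e<a_e+\ell$. Therefore
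$$y(\partial e)\le a_e\qquad\text{and}\qquad t_e\le2a_e/\ell.\tag{2}$$

A *group* is a non-empty independent set of live vertices. For a group $S$, let $U(S)$ be the set of live vertices with a neighbor in $S$, and put
$$D(S)=\sum_{f\in U(S)}y_f\big(a_f-y(\partial f\setminus U(S))\big).$$
Call $S$ *cheap* if $D(S)\le(1/4+6/\ell)\,\omega(S)$.

**Lemma 2.** In a stable state with a live vertex, one can find in polynomial time either a cheap group or a separator for $x$.

*Proof.* Let $\alpha$ be the largest value of $a_e$ over live vertices. By (2), every group satisfies $y(U(S))\le a(S)\le\alpha|S|$. Define its *score* by
$$\Gamma(S)=\frac{a(S)-y(U(S))}{|S|}\in[0,\alpha].$$

Start from a group $S_0=\{e\}$ with $a_e=\alpha$. If the current group $S$ is cheap, return it. Otherwise $U=U(S)$ is non-empty, and we put $\gamma=D(S)/y(U)$. Search exhaustively for a group $Q\subseteq U$ with
$$|Q|\le\ell|S|\qquad\text{and}\qquad\Gamma(Q)\ge\gamma-5\alpha/\ell.\tag{3}$$
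If there is one, continue with $Q$ as the current group.

*A failed search gives a separator.* For $f\in U$, let $d_f=a_f-y(\partial f\setminus U)$. Every group $Q\subseteq U$ has
$$y(U(Q))\le y(U)+\sum_{f\in Q}y(\partial f\setminus U),$$
and hence $|Q|\,\Gamma(Q)\ge d(Q)-y(U)$. If no group satisfies (3), then every independent $Q\subseteq U$ with $|Q|\le\ell|S|$ has
$$\sum_{f\in Q}(d_f-\gamma+5\alpha/\ell)\le y(U).$$
An independent $Q\subseteq U$ of arbitrary size splits into at most $1+|Q|/(\ell|S|)$ such sets. Adding their inequalities and using $y(U)\le\alpha|S|$, we obtain
$$\sum_{f\in Q}(d_f-\gamma+4\alpha/\ell)\le y(U).\tag{4}$$

Set $c_f=\max(0,d_f-\gamma+4\alpha/\ell)/y(U)$ for $f\in U$, and $c_f=0$ elsewhere. For any independent set $O$, applying (4) to $\{f\in O:c_f>0\}$ gives $c(O)\le1$. In particular, $c\in[0,1]^V$. On the other hand, (2) and the definition of $\gamma$ give
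$$\frac{2\alpha}{\ell}\,c\cdot x\ \ge\ c\cdot y\ \ge\ \frac{D(S)}{y(U)}-\gamma+\frac{4\alpha}{\ell}\ =\ \frac{4\alpha}{\ell}.$$
Thus $c\cdot x\ge2$, and $c$ is a separator.

*Fewer than $\ell$ searches succeed.* Let $S_1,S_2,\dots$ be the groups found. If $S_0$ is not cheap, then $\omega(S_0)=\alpha^2$ and $y(U(S_0))\le\alpha$ give $\gamma>\alpha/4+6\alpha/\ell$. Hence $\Gamma(S_1)>\alpha/4+\alpha/\ell$.

For any group $S$ with $U=U(S)$, the AM–GM and Cauchy–Schwarz inequalities give
$$y(U)\,\Gamma(S)=\frac{y(U)\,(a(S)-y(U))}{|S|}\le\frac{a(S)^2}{4|S|}\le\frac{\omega(S)}4.$$
So if $S$ is not cheap and $\Gamma(S)\ge\alpha/4$, then
$$\gamma>\Big(\frac14+\frac6\ell\Big)\frac{\omega(S)}{y(U)}\ge\Big(1+\frac{24}\ell\Big)\Gamma(S)\ge\Gamma(S)+\frac{6\alpha}\ell.$$
By (3) and induction, $\Gamma(S_j)>\alpha/4+j\alpha/\ell$ for $j\ge1$. Scores are at most $\alpha$, so $j<\ell$. Every search therefore involves only sets of at most $\ell^\ell$ vertices, which is a constant. ∎

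> **Algorithm 2: Round or separate a trial vector $x$**
>
> 1. If $x(\partial e)>k_e+1$ for some $e$, return the indicator vector of $\partial e$ as a separator.
> 2. Set $I=\emptyset$, and set $t_e=a_e/\kappa_e$ for all $e\in V$.
> 3. While some vertex is live:
>    - If a live $e$ has $|\sigma_e|\ge\ell$, replace $t_e$ by $t_e+\operatorname{sign}(\sigma_e)$.
>    - Otherwise apply Lemma 2. If it gives a separator, return it. If it gives a cheap group $S$, add $S$ to $I$ and set $t_f=0$ for all $f\in S\cup U(S)$.
> 4. Return $I$.

**Lemma 3.** Algorithm 2 runs in polynomial time. It returns a separator for $x$ or an independent set $I$ with $(1/4+8/\ell)\,\omega(I)\ge u\cdot x$.

*Proof.* Step 1 is correct by the assumption on $k_e$. A vertex that is not live never becomes live, so $I$ is independent. We follow the potential $\Phi$.

*Initial value.* From $t_et_f\le(t_e^2+t_f^2)/2$ and the test in Step 1,
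$$\sum_e y_e\,y(\partial e)\le\sum_e t_e^2x_e\,x(\partial e)\le\sum_e t_e^2x_e(k_e+1).$$
Initially $a_e=\kappa_et_e$, so
$$\Phi\ge\sum_e t_e^2x_e(2\kappa_e-k_e-1-\ell)=\sum_e\kappa_et_e^2x_e=u\cdot x.$$

*Adjusting a vertex.* Changing $t_e$ by $s\in\{-1,1\}$ changes $\Phi$ by $x_e(2s\sigma_e-\ell)$. Each adjustment in Step 3 therefore raises $\Phi$ by at least $\ell x_e\ge\delta^2$.

*Accepting a group.* Let $S$ be accepted and put $U=U(S)$. First set $t$ to zero on $U$. This lowers $\Phi$ by
$$\sum_{f\in U}y_f\big(2a_f-\ell t_f-2y(\partial f\setminus U)-y(\partial f\cap U)\big)=D(S)+\sum_{f\in U}y_f\sigma_f.$$
By stability, (2) and (1), the last sum is at most $\ell\,y(U)\le\ell\,a(S)\le\omega(S)/\ell$.

Now no member of $S$ has a live neighbor. Setting $t_e=0$ for $e\in S$ thus lowers $\Phi$ by $x_et_e(2a_e-\ell t_e)\le a_e^2/\ell$. As $S$ is cheap, the total decrease is at most $(1/4+8/\ell)\,\omega(S)$.

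If Step 4 is reached, then $\Phi=0$, and the claimed inequality follows.

*Running time.* At most $\nu$ groups are accepted, and together they lower $\Phi$ by at most $\omega(V)$. The potential starts non-negative and never exceeds $\omega(V)/\ell$. Hence there are at most $2\omega(V)/\delta^2$ adjustments, which is polynomial by (1). ∎

*Proof of Proposition 1.* Let $x^*$ be the indicator vector of an independent set that maximizes $u(O)$. Put $\bar u=u/\max_eu_e$, so that $\bar u\cdot x^*\ge1$. Starting from $x=0$, perform $\delta^{-2}+1$ rounds of the following steps.

1. Run Algorithm 2 on $x$. If it returns a separator $c$, set $h=-c$. If it returns an independent set, record that set and put $h=\bar u$.
2. Round each entry of $h$ towards zero to a multiple of $\delta$, obtaining $h'$.
3. Replace $x$ by $x+\delta h'$, with each entry clipped to $[0,1]$.

The vector $x$ remains a trial vector. We output the heaviest recorded set $I$.

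Call a round *good* if it records a set and starts with $u\cdot x\ge(1-1/\ell)\,u\cdot x^*$. In any other round, $h\cdot(x^*-x)\ge1/\ell=2\nu\delta$, and so $h'\cdot(x^*-x)\ge\nu\delta$. Since $\|h'\|^2\le\nu$,
$$\|x+\delta h'-x^*\|^2\le\|x-x^*\|^2-\nu\delta^2.$$
Clipping does not increase the distance to $x^*$. The squared distance is initially at most $\nu$, so some round is good. Lemma 3 and (1) then give
$$w(I)\ge\frac{(1-1/\ell)^4}{1/4+8/\ell}\,Z\ge4\Big(1-\frac4\ell\Big)\Big(1-\frac{32}\ell\Big)Z\ge4\Big(1-\frac{36}\ell\Big)Z.\qquad∎$$

*Proof of Theorem 2.* Run Algorithm 1. Apply Proposition 1 to the conflict graph on $\mathcal F$, with $k_e=r_i+2$ for the offers of agent $i$, and let $I$ be the result. By Observation 2, convert the heavier of $G$ and $I$ into a balanced allocation $A$.

Let $O$ be the independent set associated with a balanced allocation $B$. Lemma 1 bounds the contribution of $O\setminus\mathcal F$, and Proposition 1 bounds that of $O\cap\mathcal F$. Since $\ell\ge72$,
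$$\sum_i\frac{v_i(B_i)}{\kappa_i}\le\frac{2w(G)}\ell+\frac{w(I)}{4(1-36/\ell)}\le\Big(\frac14+\frac{20}\ell\Big)\mathrm{USW}(A).$$
Finally, $20/\ell\le\varepsilon$ and $\kappa_i\le r_i+20/\varepsilon+4\le r_i+21/\varepsilon$. ∎

### 3.3 An Algorithm for Few Agents

We next improve the second term of $\min(\lceil m/n\rceil+1,n)$.

**Theorem 3.** For $m\ge2$ and heterogeneous quantiles, balanced USW has a deterministic polynomial-time $(n/\log_2m+2)$-approximation.

*Proof.* Let $q=\lceil2\log_2m\rceil$, and partition $N$ into $\lceil n/q\rceil$ blocks of at most $q$ agents. Let $A^*$ be optimal; we may assume its welfare is positive. Some block $P$ has
$$W:=\sum_{i\in P}v_i(A_i^*)\ge\mathrm{USW}(A^*)/\lceil n/q\rceil.$$
Let $\theta=\max_{i\in P}v_i(A_i^*)$, $j=\lfloor W/\theta\rfloor\in\{1,\dots,q\}$ and $\lambda=j\theta/(2q)$. Then $W/(4q)\le\lambda\le W/(2q)$. The integers $z_i=\lfloor v_i(A_i^*)/\lambda\rfloor$ for $i\in P$ satisfy $z(P)\le4q$ and $\lambda z(P)\ge W-q\lambda\ge W/2$.

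The algorithm enumerates:

- the block $P$, the item value $\theta>0$ and the integer $j$;
- the non-negative integer vectors $z$ with $z(P)\le4q$, of which there are at most $2^{5q}$;
- the bundle sizes $(s_i)_{i\in P}$ that extend to a balanced allocation, of which there are at most $2^q$.

It skips choices in which some agent has $z_i>0$ and $s_i=0$. For each remaining choice, bipartite matching decides whether the agents with $z_i>0$ can receive disjoint sets of $r_i(s_i)$ items, each worth at least $\lambda z_i$ to its recipient. If so, Observation 2 gives welfare at least $\lambda z(P)$.

The choice derived from $A^*$ passes this test. The best allocation found therefore has ratio at most $2\lceil n/q\rceil\le n/\log_2m+2$. ∎

Taking the better of Theorems 2 and 3 gives ratio $O(\sqrt{m/\log m})$ on all instances with $m\ge2$.

## 4 Unconstrained Allocations

### 4.1 Egalitarian Social Welfare

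The optimal ESW is zero or an item value. As in [1, Lemma 1], it suffices to decide, for each positive item value $\theta$, whether ESW at least $\theta$ is attainable. Fix $\theta$, and say that $i$ *likes* $g$ if $v_i(g)\ge\theta$. Let $M_0$ be the set of items that nobody likes.

For $p\ge1$, define
$$\operatorname{cap}_i(p)=\begin{cases}0&\text{if }\tau_i=0,\\ \lceil\rho_ip\rceil-1&\text{if }0<\tau_i<1,\text{ where }\rho_i=\tau_i/(1-\tau_i),\\ \infty&\text{if }\tau_i=1.\end{cases}$$
A bundle with $p$ liked items and $z$ other items has value at least $\theta$ if and only if $p\ge1$ and $z\le\operatorname{cap}_i(p)$. This is immediate for $\tau_i\in\{0,1\}$. Otherwise the condition is $z<\lceil\tau_i(p+z)\rceil$, which is equivalent to $z<\rho_ip$.

**Lemma 4.** An allocation with ESW at least $\theta$ exists if and only if there are pairwise disjoint non-empty sets $P_1,\dots,P_n$ such that $i$ likes all of $P_i$ and $\sum_i\operatorname{cap}_i(|P_i|)\ge|M_0|$. Given such sets, the allocation can be built in polynomial time.

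*Proof.* Given the allocation, let $P_i$ be the set of liked items in $A_i$. Then $A_i$ contains at most $\operatorname{cap}_i(|P_i|)$ items of $M_0$.

Conversely, start from the sets $P_i$ and give each remaining item outside $M_0$ to an agent who likes it. No capacity decreases. Then distribute $M_0$ within the capacities. ∎

#### Exact Algorithm

We extend the pairing idea that [1] uses for $\tau=1/3$.

**Theorem 4.** If $\tau_i\in T$ for every agent $i$, a maximum ESW allocation can be found in polynomial time. The quantiles may differ between agents.

*Proof.* First check that the agents can be matched to distinct liked items, which is necessary by Lemma 4. If some $\tau_i=1$, this is also sufficient.

Otherwise write $\tau_i=t_i/(t_i+2)$. We have $\operatorname{cap}_i(p)=\lceil t_ip/2\rceil-1$ if $t_i\ge1$, and $\operatorname{cap}_i(p)=0$ if $t_i=0$. Checking parities gives
$$\operatorname{cap}_i(1+q)=\operatorname{cap}_i(1)+\lfloor t_iq/2\rfloor\qquad\text{for all }q\ge0.\tag{5}$$

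Build a multigraph whose vertices are the agents, the items, and a copy $g'$ of each item $g$. For each agent $i$, add the following edges, all labeled $i$:

- $\{i,g\}$ of weight $0$, for each item $g$ that she likes;
- $\{g,g'\}$ of weight $\lfloor t_i/2\rfloor$, for each item $g$ that she likes;
- $\{g,h\}$ of weight $t_i$, for each pair of distinct items that she likes.

Compute a maximum-weight matching among those that cover all agents [12].

Consider any matching that covers all agents, and let $P_i$ be the set of items covered by its edges labeled $i$. These sets are disjoint, non-empty and liked. The edges labeled $i$ have an integer total weight of at most $t_i(|P_i|-1)/2$. By (5), this weight is at most $\operatorname{cap}_i(|P_i|)-\operatorname{cap}_i(1)$.

Conversely, take disjoint non-empty liked sets $P_i$. Match $i$ to one item of $P_i$, pair up the other items, and match a leftover item, if any, to its copy. By (5), these edges have weight exactly $\operatorname{cap}_i(|P_i|)-\operatorname{cap}_i(1)$.

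An optimal matching therefore gives sets that maximize $\sum_i\operatorname{cap}_i(|P_i|)$, and Lemma 4 completes the proof. ∎

#### Intractability

Fix $\tau\in[0,1]\setminus T$ and let $\rho=\tau/(1-\tau)$. Then $\rho>0$ and $2\rho$ is not an integer. We show that the common capacity function lies strictly below one of its chords of length at least three.

**Lemma 5.** There are integers $s\ge1$ and $d\ge3$ such that $H(j)=\operatorname{cap}(s+j)-\operatorname{cap}(s)$ satisfies $H(d)>0$ and
$$H(j)<\frac jd\,H(d)\qquad\text{for }0<j<d.$$

*Proof.* Let $\varphi(p)=\lceil\rho p\rceil-\rho p$. We first find $s\ge1$ and $d\ge3$ with
$$\varphi(s+j)<\min\{\varphi(s),\varphi(s+d)\}\qquad\text{for }0<j<d.\tag{6}$$

If $\rho$ is rational, let $d\ge3$ be its denominator in lowest terms. Then $\varphi$ has period $d$, and it takes each of the values $0,1/d,\dots,(d-1)/d$ once per period. Choose $s$ with $\varphi(s)=(d-1)/d$.

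If $\rho$ is irrational, let $\eta>0$ be the smaller of the distances from $\rho$ and from $2\rho$ to the integers. The values of $\varphi$ are dense in $[0,1]$, so $X=\{p\ge1:\varphi(p)>1-\eta\}$ is infinite. If $p<p'$ lie in $X$, then $(p'-p)\rho$ is at distance less than $\eta$ from an integer, which forces $p'-p\ge3$. Let $s$ and $s+d$ be consecutive members of $X$.

In both cases (6) holds. It implies $\varphi(s+j)<(1-j/d)\varphi(s)+(j/d)\varphi(s+d)$ for $0<j<d$. Since $H(j)=\rho j+\varphi(s+j)-\varphi(s)$, this is the required strict inequality. Finally, $H(d)>dH(1)\ge0$. ∎

**Theorem 5.** For every fixed $\tau\in[0,1]\setminus T$, it is NP-hard to decide whether an instance with binary valuations and common quantile $\tau$ has an allocation with ESW $1$. Hence no finite approximation ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.

*Proof.* Take $s$, $d$ and $H$ from Lemma 5. They depend only on $\tau$. We reduce from exact cover by $d$-element sets. This problem is NP-hard: in a perfect 3-dimensional matching instance [13], replace each element of the third part by $d-2$ copies.

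Let $S_1,\dots,S_n$ be $d$-element sets whose union is a universe of $dq$ elements. Create $n$ agents and the following items:

- one item for each element, liked by the agents $i$ whose set $S_i$ contains it;
- $s$ private items for each agent, liked by her alone;
- $n\operatorname{cap}(s)+qH(d)$ items liked by nobody.

An agent values the items she likes at $1$ and all others at $0$.

Suppose an exact cover exists. Let $P_i$ contain the private items of $i$, together with $S_i$ if that set is in the cover. The total capacity is $n\operatorname{cap}(s)+qH(d)=|M_0|$, so Lemma 4 gives ESW $1$.

Conversely, take sets $P_i$ as in Lemma 4. Let $j_i\le d$ be the number of element items in $P_i$. Then $|P_i|\le s+j_i$ and $\sum_ij_i\le dq$. Since capacity is non-decreasing,
$$qH(d)\le\sum_iH(j_i)\le\frac{H(d)}d\sum_ij_i\le qH(d).$$
Equality holds throughout. By Lemma 5, every $j_i$ is $0$ or $d$, and $\sum_ij_i=dq$. The sets $S_i$ with $j_i=d$ form an exact cover. ∎

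### 4.2 Utilitarian Social Welfare

The scapegoat algorithm of [1, Theorem 5] has ratio $n/(n-1)$. Outside $T$, this ratio cannot be lowered.

**Corollary 1.** Fix a common quantile $\tau\notin T$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for unconstrained USW has ratio strictly below $n/(n-1)$ on all binary instances with $n\ge2$.

*Proof.* A binary instance admits ESW $1$ exactly when its optimal USW is $n$. In that case, such an algorithm would return integer welfare greater than $n-1$, and hence equal to $n$. It would thus decide the problem of Theorem 5. ∎

## 5 Identical Valuations

Let all agents share the valuation $v$ and the function $r(\cdot)$. Number the items so that $v(g_1)\ge\dots\ge v(g_m)$. The balanced case and the binary case of USW are solved in [1]. We combine the consecutive-block structure of their balanced solution with an optimization over bundle sizes.

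**Lemma 6.** The maximum unconstrained USW equals the maximum of
$$\sum_{j=1}^h v(g_{R_j}),\qquad\text{where }R_j=r(b_1)+\dots+r(b_j),$$
over all $h\le n$ and all positive integers $b_1,\dots,b_h$ with sum $m$.

*Proof.* Given such sizes, put $R_0=0$ and give agent $j$ the items $g_{R_{j-1}+1},\dots,g_{R_j}$. Since $r(b_j)\le b_j$, the remaining items can fill each bundle to size $b_j$. By Observation 1, agent $j$ has value at least $v(g_{R_j})$.

Conversely, order the non-empty bundles of an allocation so that $v(A_1)\ge\dots\ge v(A_h)$, and put $b_j=|A_j|$. By Observation 1, the first $j$ bundles together contain at least $R_j$ items of value at least $v(A_j)$. Hence $v(A_j)\le v(g_{R_j})$. ∎

**Theorem 6.** Under identical valuations, with any quantile, a maximum USW unconstrained allocation can be found in polynomial time.

*Proof.* Form a directed acyclic graph on the triples $(j,s,R)$ with $0\le j\le n$ and $0\le R\le s\le m$. For $j<n$ and $1\le b\le m-s$, add an arc
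$$(j,s,R)\to(j+1,\ s+b,\ R+r(b))$$
of weight $v(g_{R+r(b)})$. Paths from $(0,0,0)$ to triples with $s=m$ correspond to the size sequences of Lemma 6, with the same objective value. A heaviest such path can be found with $O(nm^3)$ arithmetic operations. The proof of Lemma 6 turns it into an optimal allocation. ∎

## 6 Conclusions and Future Work

We gave a deterministic algorithm for balanced USW that discounts each agent by her own demand. Its leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also classified unconstrained ESW at every fixed quantile and solved unconstrained USW under identical valuations.

Several questions remain. Theorem 2 has a running-time exponent of $(1/\varepsilon)^{O(1/\varepsilon)}$, and it does not determine the best ratios for small demands. Theorem 1 concerns large constant bundle sizes, so the best ratio when $m/n$ grows polynomially with $n$ is not settled. Finally, we do not know whether the ratio $n/(n-1)$ for unconstrained USW is optimal at all quantiles in $T\setminus\{1\}$.
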